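# A Bounded Potential That Boosts on a Sample but Not on the Distribution

Claude

*Autonomous unpublished manuscript*

## Abstract

Duffy and Helmbold showed that gradient descent on a sigmoidal potential is not a booster when its slope at margin $-2u$ is at most a constant times its slope at $u$. We show that a logarithmic factor can change the answer. We study a family of bounded sigmoids with power-law tails, under un-normalized gradient descent with an uncapped line search that stops at the first stationary point. Within this family, the algorithm is a PAC booster on a fixed sample if and only if the ratio of the two tails eventually lies between two positive powers of the logarithm of the margin. Yet when the same algorithm is run with exact expectations on the underlying distribution, an adversarial weak learner with edge $1/3$ can hold it at constant error forever. On a sample of size $m$, this adversary forces $\Omega(m)$ iterations and a total vote of $e^{\sqrt m}$.

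## 1 Introduction

AdaBoost [2] can be viewed as gradient descent on an exponential function of the margins, and other potentials give other algorithms [3, 4]. Bounded, sigmoidal potentials are attractive because they limit the cost of any one example. Their appeal grew when Long and Servedio [5] showed that random label noise defeats convex potentials.

Duffy and Helmbold [1] asked which potentials $p$ yield PAC boosters. Their positive result needs a convex potential with an exponential tail. Their negative result rules out every $p$ for which $-p'$ decreases on the positive axis and
$$-p'(-2u)\le \beta\cdot(-p'(u))\qquad\text{for all }u>0,$$
with $\beta$ a constant. They concluded that sigmoidal potentials do not boost. They also noted that their proofs require the votes to be capped at a constant.

Later work has widened the positive side in other directions. Telgarsky [6] analyzes a broad class of convex losses. Freund's BrownBoost [7] uses a sigmoid, but one that changes with time. Li and Bradic [8] study convergence and consistency for non-convex losses, with base hypotheses built from class probability estimates. Nock and Mansour [9] give rates for nearly arbitrary losses, assuming that the weights stay regular throughout the run. We know of no fixed bounded potential that has been shown to boost from the weak learning assumption alone.

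In this paper we let the constant $\beta$ grow with the margin and we lift the cap on the votes. For the power-law sigmoids of Section 3, with a line search that stops at the first stationary point, we prove three things.

* On a fixed sample, the algorithm is a PAC booster exactly when $(\ln z)^{c_1}\le\beta(z)\le(\ln z)^{c_2}$ for some $c_1,c_2>0$ and all large $z$. Too little asymmetry fails, and so does too much.
* Run on the distribution itself, as in an idealized filtering algorithm, none of these potentials boosts, however many iterations are allowed.
* With votes capped at 1, none of them boosts on a sample either.

The negative results use an adversarial weak learner with memory, in the spirit of the adversary argument of [1].

The difference between the first two results is unusual. Boost-by-majority works both by re-sampling and by filtering [10], and convex potentials have been adapted to filtering [11, 12]. Our potentials succeed only because the sample is finite. To keep some examples misclassified, an adversary must keep giving up others. On the distribution it can give up ever smaller sets of finite total mass, while on a sample it must give up whole points.

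## 2 Boosting on a Sample and on the Distribution

Examples $(x,y)$ are drawn from a distribution $D$ and labeled $\pm1$ by a target concept.

**Definition 1** *A weak learner with edge $r\in(0,1]$ and dimension $d$ is given a weighting of the examples. It returns a $\pm1$ valued hypothesis $h$, from a fixed class of VC dimension at most $d$, for which the weighted average of $yh(x)$ is at least $r$. It may use the whole history of the run.*

A weak PAC learner with such a hypothesis class meets this definition with high probability if we repeat each call and test the result on the weighted sample.

**Definition 2** *An algorithm is a PAC booster on a sample if for all $r,d,\epsilon,\delta$ there are $m,T\le\mathrm{poly}(d,1/r,1/\epsilon,1/\delta)$ with the following property. For every distribution, target, and weak learner with edge $r$ and dimension $d$, running $T$ iterations on $m$ random examples gives error at most $\epsilon$ with probability at least $1-\delta$.*

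To run an algorithm *on the distribution* is to replace every sum over the sample by an exact expectation under $D$.

Our notation is as follows.

* $h_t$ is the hypothesis at iteration $t$, and $\alpha_t>0$ is its vote, or step.
* $F_t=\sum_{t'\le t}\alpha_{t'}h_{t'}$ is the master hypothesis, and $A_t=\sum_{t'\le t}\alpha_{t'}$ is the total vote.
* $u_i=y_iF_t(x_i)\in[-A_t,A_t]$ is the margin of example $i$, and $\langle u\rangle=1+|u|$.
* $w=-p'$ is the weight function.
* $P=\sum_i p(u_i)$, $W=\sum_i w(u_i)$, and $\ell=\min_i\langle u_i\rangle$.

Unspecified constants depend only on the potential.

## 3 Gradient Descent on Skewed Sigmoids

**Definition 3** *Let $a>1$. A skew is a continuously differentiable, unbounded function $\beta$ on $[1,\infty)$ with $\beta(1)=1$ and $0\le z\beta'(z)\le\beta(z)$. The corresponding skewed sigmoid is $p(u)=\int_u^\infty w$, where*
$$w(u)=\begin{cases}a\langle u\rangle^{-a-1}&u\le0,\\ a\langle u\rangle^{-a-1}/\beta(\langle u\rangle)&u\ge 0.\end{cases}$$
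*The skew is polylogarithmic if $(\ln z)^{c_1}\le\beta(z)\le(\ln z)^{c_2}$ for some $c_1,c_2>0$ and all large $z$.*

A skewed sigmoid is positive, bounded and strictly decreasing. It is concave to the left of zero and convex to the right. The ratio $w(-2u)/w(u)$ considered in [1] lies between $2^{-a-1}\beta(1+u)$ and $\beta(1+u)$.

Put $g(z)=z^{-a}/\beta(z)$ and $Q=p(-\infty)$. Since $\beta$ is nondecreasing and $\beta(z)/z$ is nonincreasing,
$$\lambda^{-a-1}g(z)\le g(\lambda z)\le\lambda^{-a}g(z)\qquad(\lambda,z\ge1).\tag{1}$$
We have $\langle u\rangle w(u)\ge a\,g(\langle u\rangle)$, with equality for $u\ge0$. Integration gives
$$p(u)=Q-\langle u\rangle^{-a}\quad(u\le0),\qquad \tfrac12 g(\langle u\rangle)<p(u)\le g(\langle u\rangle)\quad(u\ge0).\tag{2}$$
In particular $p(0)>1/2$ and $Q>3/2$.

The algorithm starts from $F_0=0$. Each iteration passes the weights $w(u_i)$ to the weak learner and receives $h$. If $h$ is right on the whole sample, the algorithm stops and outputs $h$. Otherwise it considers
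$$\phi(s)=\sum_i p(u_i+s\,y_ih(x_i)).$$
Note that $\phi'(s)$ is the weight of the points where $h$ errs minus the weight of the other points, both measured after a step of $s$. The *line search* takes $\alpha$ to be the first positive zero of $\phi'$.

Our results allow more general steps. Call $\alpha$ *downhill* if $\phi'\le0$ on $[0,\alpha]$. Call it *admissible* if it is downhill and at least
$$\sigma=\frac{r\ell}{16(a+2)}.$$

**Lemma 1** *Let $p$ be a skewed sigmoid, and let $A,\ell,W$ be the values at the start of an iteration.*

1. *If $h$ has edge at least $r$, then $\phi'\le-rW/2$ on $[0,2\sigma]$. Hence an admissible step lowers $P$ by at least $c\,r^2\ell W\ge c\,r^2g(\ell)$, where $c=1/(32(a+2))$.*
2. *If $h$ errs on at least $fm$ points and $\beta(Z)>4^{a+1}/f$, then every downhill step satisfies $\alpha\le2\max(1+A,Z)$. Hence $\max(1+A,Z)$ at most triples.*

**Proof:** The function $w$ is continuous, and $|(\ln w)'(u)|\le(a+2)/\langle u\rangle$ for $u\ne0$. During a step of at most $2\sigma\le\ell/2$, each $\ln w(u_i)$ changes by at most $r/4$. Each weight therefore changes by at most $r/2$ times its initial value. This proves the first part.

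For the second, suppose $\alpha>2\max(1+A,Z)$. After the step, the points where $h$ errs have negative margins with $\langle u\rangle\le2\alpha$. They weigh at least $fma(2\alpha)^{-a-1}$. The other points have margins above $\alpha/2$ and weigh at most $ma(\alpha/2)^{-a-1}/\beta(Z)$, which is less. So $\phi'(\alpha)>0$. ∎

Thus the line search is finite and admissible. When $r$ is known, the power of two in $[\sigma,2\sigma)$ is an admissible step that needs no search.

## 4 Where Sigmoids Don't Boost

In this section $D$ is uniform on $[0,1]$ and every label is $+1$. Sort the sample so that $x_1<\dots<x_m$, and put $x_{m+1}=1$. Our adversaries choose $h$ on the sample, give $[x_i,x_{i+1})$ the value $h(x_i)$, and always err on $[0,x_1)$. Their errors form at most three intervals, so they have dimension 6. Once its strategy ends, an adversary returns the target.

Markov's inequality, applied to the number of sample points below $\nu/4$, gives the following.

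**Observation** *Fix $0<\nu<1$. With probability at least $3/4$, a master hypothesis whose members all err on the first $\lfloor\nu m\rfloor$ sample points has error at least $\nu/4$.*

We first make the obstruction of [1] quantitative: a small skew lets the adversary neglect a small set for a long time.

**Theorem 1** *For every skewed sigmoid there is a $Z$ such that the following holds for all large $m$ and all $T$. If the steps are downhill, some weak learner with edge $1/3$ makes $h_1,\dots,h_T$ all err on the first $\lfloor m/(15\beta(3^TZ))\rfloor$ sample points.*

**Proof:** Call these points $E$. Split the others into four consecutive groups of at least $m/5$ points each. The adversary errs on $E$ and on the lightest group.

Choose $Z$ with $\beta(Z)>5\cdot4^{a+1}$. By Lemma 1, $1+A\le3^TZ$ throughout. Each point of $E$ weighs $w(-A)$, and every point weighs at least $w(A)=w(-A)/\beta(1+A)$. So $E$ weighs at most $W/15$, and the weighted error is at most $1/15+1/4<1/3$. ∎

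The second adversary keeps a constant fraction of the sample wrong, whatever the skew.

**Theorem 2** *For every skewed sigmoid there are $\mu,c'>0$ such that the following holds for all large $m$. Suppose that each step is either downhill or at most 1. Then some weak learner with edge $1/3$ errs on the first $\lfloor\mu m\rfloor$ sample points at every iteration, until both*
$$t\ge c'\,m\,\beta\big(e^{\sqrt m}\big)^{1/(a+2)}\qquad\text{and}\qquad A_t\ge e^{\sqrt m}.$$

The adversary drags a pool of points toward $-\infty$ and releases them in small blocks. A block is heavy as it passes margin zero, and this supplies the edge. Other points, the *brakes*, are held at small positive margins to keep the steps short.

**Proof:** Put $b=a+1>2$. Only ratios of weights matter, so divide $w$ by $a$, making $w(0)=1$. Let $K=4\cdot15^b$. Below we fix $\Lambda\ge1$ depending only on $b$, and then a large $V\ge1$ with $\beta(1+V)\ge4\Lambda$. Set
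$$\mu=\frac{e^{-6K}}{4\beta(1+V)},\qquad G=\lfloor\mu m\rfloor,\qquad n=G^{1/b},\qquad n_j=\min(j,n),\qquad q_j=G\,n_j^{-b}\ge1 .$$

*The sets.* Let $E$ be the first $G$ sample points. They are followed by blocks $B_G,\dots,B_1$, whose sizes are defined backwards by
$$|B_j|=\lceil Kn_j^{-b}G_j\rceil,\qquad G_j=|E\cup B_{j+1}\cup\dots\cup B_G| .$$
Thus $|B_j|$ is nonincreasing in $j$, and $G_{j-1}\le(1+2Kn_j^{-b})G_j$. Since $\sum_{j\le G}n_j^{-b}<3$,
$$G_0\le e^{6K}G\le\frac m{4\beta(1+V)},\qquad |B_j|\le2Ke^{6K}q_j .$$
The remaining points, at least $3m/4$ of them, are *spare*. Among them choose four disjoint groups of $\lceil\Lambda q_1\rceil$ consecutive points. These are the brakes, and we arrange them in two pairs. They fit because $8\Lambda G\le m/2$.

*The opening.* While $A<V$, the adversary errs on $E$ and all the blocks. These weigh at most a third as much as the spare points, so the edge is sufficient. If the opening never ends we are done. Otherwise let $v\ge V$ be the total vote when it ends. Every spare point then has margin $v$.

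*The schedule.* Define $\tau_1=v$, $\Delta_j=\tau_j/n_j$ and $\tau_{j+1}=\tau_j+\Delta_j$. Then $\Delta_j$ is nondecreasing, $v\le\Delta_j\le\tau_j$, and $n_j=\min(\tau_j/v,n)$. Consequently
$$\tau_i\ge\tau_j/28\quad\Longrightarrow\quad q_i\le28^bq_j.\tag{3}$$
Let $U_j$ be the least $U\ge v$ with $w(U)\le\Delta_j^{-b}/(4\Lambda)$. It is nondecreasing in $j$, and $U_j\le\Delta_j$ because $\beta(1+V)\ge4\Lambda$.

An iteration belongs to *period* $j$ if it starts with $\tau_j\le A<\tau_{j+1}$. In period $j$ each brake is cut down to its first $\lceil\Lambda q_j\rceil$ points, which share a single margin. Add the two margins in each pair, and call the sums $Y\le Y'$.

In period $j\le G$ the hypothesis errs on $E$, on $B_{j+1},\dots,B_G$, and on the following brakes, with ties broken arbitrarily.

* If $Y\ge2U_j$, it errs on the brake with the larger margin in each pair.
* If $Y<2U_j$, it errs only on the brake with the larger margin in the pair with sum $Y'$.

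It is right on all other sample points.

*The invariants.* We show by induction that at the start of each iteration in a period $j\le G$:

(i) all spare points have had nonnegative margins so far;

(ii) $2v\le Y\le Y'\le3Y$ and $Y\le6U_j$;

(iii) every earlier step taken in a period $i$ was at most $6U_i$.

These hold when the opening ends. Let $\bar\alpha$ be the least margin of a brake on which the current hypothesis errs. By (i) and (ii), $v\le\bar\alpha\le Y'$, and $\bar\alpha\le6U_j$ in both cases of the rule.

We prove below that $\phi'(\bar\alpha)>0$. Since $\bar\alpha\ge1$, the step then satisfies $\alpha\le\bar\alpha$, which preserves (i) and (iii). In the first case of the rule the sums do not change. In the second, $Y$ grows by $2\alpha\le2Y'$ while $Y'<6U_j$ stays fixed. Either way (ii) is preserved.

Let $\rho_i$ be the total vote at the start of the first iteration that is right on $B_i$. Then $\rho_1=v$, and (iii) gives $\tau_i\le\rho_i\le\tau_i+6\Delta_{i-1}$ for $2\le i\le j$. The margin of $B_i$ is $A-2\rho_i$ for each $i\le j$.

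*The edge.* We have $2\rho_j\ge\tau_{j+1}>A$. Let $i\le j$ be the least index with $2\rho_i\ge A$. If $i=1$ then $2\rho_i-A\le v$. Otherwise $2\rho_i-A<2(\rho_i-\rho_{i-1})\le14\Delta_j$. So $B_i$ has margin in $[-14\Delta_j,0]$ and weighs at least
$$|B_j|(15\Delta_j)^{-b}\ge4G_j\tau_j^{-b}.$$
The set $E$ and the unreleased blocks together weigh at most $G_j\tau_j^{-b}$.

In the first case of the rule, the two wrong brakes have margins at least $U_j$. They weigh at most $4\Lambda q_jw(U_j)\le G\tau_j^{-b}$. In the second case, the wrong brake is no heavier than the smaller-margin brake of either pair, and $h$ is right on both of those. In both cases the wrong points weigh at most half as much as the right points, so the edge is at least $1/3$.

*The brakes stop the step.* After a step of $\bar\alpha$, a wrong brake is at margin zero and weighs at least $\Lambda q_j$. We bound the weight of the right points at that moment. Note that $A\ge n_jv$.

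Released blocks with $\rho_i\le A/4$ have margins at least $n_j/2$. Together they weigh at most $2^be^{6K}q_j$. Any other released block has $7\tau_i\ge\rho_i>\tau_j/4$, so by (3) it has at most $2Ke^{6K}28^bq_j$ points. Since $\rho_{i+7}-\rho_i\ge\Delta_i\ge1$, a unit interval contains the margins of at most seven released blocks. As $w(u)\le\langle u\rangle^{-2}$, all released blocks together weigh at most $C_1q_j$, where $C_1\ge1$ depends only on $b$. We fix $\Lambda=4C_1$.

The spare points on which $h$ is right are of two kinds.

The first kind were right in every earlier iteration that ended with total vote above $A/2$. By (i) their margins are at least $A/2\ge n_jV/2$. Using $\beta(1+V)\le2\beta(1+V/2)$ and $\mu m\le2G$, they weigh at most
$$\frac{m\,(n_jV/2)^{-b}}{\beta(1+V/2)}\le2^{b+4}e^{6K}V^{-b}q_j .$$

The second kind belonged to a brake during one of those iterations. If that iteration was in period $i$, it ended with total vote at most $8\tau_i$, so $\tau_i>\tau_j/16$. The brakes only shrink, so by (3) there are at most $8\cdot28^b\Lambda q_j$ such points. Each has margin at least $\bar\alpha\ge V$, and so weight at most $V^{-b}$.

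Taking $V$ large makes the two kinds together weigh at most $\Lambda q_j/4$. The right points then weigh at most $\Lambda q_j/2$. Hence $\phi'(\bar\alpha)>0$, and the induction is complete.

*Counting iterations.* The strategy lasts until $A\ge\tau_{G+1}$. Since $b>2$, the ratio $G/n$ grows faster than $\sqrt m$. So for large $m$ and $j\ge G/2$,
$$\Delta_j\ge v(1+1/n)^{j-n-1}\ge ve^{\sqrt m}.$$
This proves the bound on the total vote.

Put $\gamma=\big(8\Lambda/\beta(e^{\sqrt m})\big)^{1/(b+1)}$. We claim that $U_j\le\gamma\Delta_j$ for $j\ge G/2$. If $U_j=v$, this follows from the last display and $\beta(z)\le z$. Otherwise
$$4\Lambda\Delta_j^b=(1+U_j)^b\beta(1+U_j)\ge(1+U_j)^{b+1}\,\frac{\beta(1+\Delta_j)}{2\Delta_j},$$
which again gives the claim.

Consider the piecewise linear function of $A$ that equals $j$ at $\tau_j$. Its slopes $1/\Delta_j$ are nonincreasing. Every step therefore raises it by at most 6, and a step in a period $j\ge G/2$ raises it by at most $6\gamma$. Reaching $G+1$ takes at least $(G/2-6)/(6\gamma)$ iterations. ∎

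On the distribution, the blocks never run out.

**Corollary 1** *Run gradient descent for a skewed sigmoid on the uniform distribution, with each step either downhill or at most 1. Some weak learner with edge $1/3$ and dimension 6 keeps the error of $F_t$ at least $\mu$ for every $t\ge1$.*

**Proof:** Repeat the construction with intervals in place of groups of points, lengths in place of cardinalities, and no rounding. Take total mass 1 in place of $m$, and set $G=\mu$ and $n_j=j$. Use a block for every $j\ge1$, with
$$G_j=\mu\prod_{i>j}(1+Ki^{-b}),\qquad |B_j|=G_{j-1}-G_j=Kj^{-b}G_j .$$
Again $G_0\le e^{6K}G$. The inequality $q_j\ge1$ was used only to absorb rounding, so the invariants and the edge bound hold as before. They now hold in every period, so every hypothesis errs on $E=[0,\mu)$. ∎

## 5 Sigmoids That Boost

Like the positive result of [1], ours has two stages followed by a margin bound. The first stage drives all margins into the convex region.

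The difficulty is that the gradient can be exponentially small while many examples are still wrong. This happens only when every margin is far from zero, and then $P$ is close to one of the values $0,Q,\dots,mQ$. We show that the algorithm passes each of these values quickly. Measuring progress against the distance to a critical value is in the spirit of Łojasiewicz-type arguments [13], although here the critical points are at infinity.

**Theorem 3** *Let $p$ be a skewed sigmoid with polylogarithmic skew. Suppose that all edges are at least $r$ and all steps are admissible. Unless the algorithm has already stopped, $P\le1/2$ after some iteration $T_1$, where both $T_1$ and $\ln(1+A_{T_1})$ are at most $\mathrm{poly}(m,1/r)$.*

**Proof:** In this proof, "poly" stands for a quantity at most $(2m/r)^{O(1)}$. Fix any $T\ge1$ with $P_T>1/2$. Put
$$X=\ln(1+A_T),\qquad \beta_T=\beta(1+A_T)=O\big((1+X)^{c_2}\big).$$
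We first bound $T$ in terms of $X$, and then bound $X$.

*Readings.* Define the *size* of a step $\alpha$ to be $z=1+\alpha/(2m)$. For each $i$, the values of $s$ with $|u_i+sy_ih(x_i)|<\alpha/(2m)$ form an open interval of length $\alpha/m$. These $m$ intervals cannot cover $[0,\alpha]$. So at some moment $s$ of the step, every margin $u$ has $\langle u\rangle\ge z$.

Fix such a moment, and call $\phi(s)$ the *reading* of the step. It lies between the potentials before and after the step. If $k$ margins are negative at that moment, then by (2)
$$\phi(s)=kQ-N+R,\qquad0\le N\le mz^{-a},\qquad0\le R\le m\,g(z).\tag{4}$$
Here $N$ sums $\langle u\rangle^{-a}$ over the negative margins, and $R$ sums $p(u)$ over the positive ones.

Admissibility gives $\ell\le32(a+2)mz/r$. By Lemma 1 and (1), the step lowers $P$ by at least $g(z)/\mathrm{poly}$.

Group the steps into classes $z\in[\zeta,2\zeta)$, where $\zeta$ is a power of two. Consider the steps of one class whose readings lie in a given interval of length $\lambda$. All but the first and last begin and end with $P$ in that interval. Their number is therefore at most
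$$2+\mathrm{poly}\cdot\lambda/g(\zeta).\tag{5}$$
By (4), the readings of class $\zeta$ lie in $m+1$ intervals, each of length at most $2m\beta_Tg(\zeta)$. There are at most $1+2X$ classes, so
$$T\le\mathrm{poly}\cdot\beta_T(1+X).\tag{6}$$

*Runs.* Let $L>4^{a+1}m$ be a polynomial in $m/r$, fixed below. Choose $Z$ with $\beta(Z)=L$. Then $Z\ge L$, and the lower bound on the skew gives $\ln Z\le\mathrm{poly}$. Call a step *long* if $z\ge Z$. A long step has $N,R<1/2$.

Partition $(1/2,mQ]$ into intervals of the two forms
$$I_k^-=\big((k-1)Q+\tfrac12,\;kQ\big],\qquad I_k^+=\big(kQ,\;kQ+\tfrac12\big],\qquad k\ge1 .$$
If a long step has its reading in $I_k^-$ or $I_k^+$, then (4) holds with that same $k$.

A *run* is a maximal sequence of consecutive steps during which $P$ stays in one of these intervals. Since $P$ decreases, the $T$ steps consist of at most $2m$ runs and at most $2m$ other steps.

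Let $H=\max(1+A,Z)$. By Lemma 1 with $f=1/m$, any single step at most triples $H$. We claim that a run multiplies $H$ by at most $\mathrm{poly}\cdot\beta_TT$. Let $H_0$ be the value of $H$ when the run starts.

*A run in $I_k^-$.* Its first step lowers $P$ by at least $cr^2g(\ell)\ge cr^2H_0^{-a}/\beta_T$. By (4), any later long step in the run satisfies
$$mz^{-a}\ge N\ge cr^2H_0^{-a}/\beta_T .$$
So every step in the run is at most $\mathrm{poly}\cdot\beta_TH_0$, which proves the claim in this case.

*A run in $I_k^+$.* The long steps of class $\zeta$ have readings in $(kQ,\,kQ+m\,g(\zeta)]$. By (5) there are only poly of them, with no factor of $\beta_T$.

Put $H_1=(1+2mT)H_0$. This bounds the starting value of $1+A$ plus all the steps of the run that are not long. If there is no long step, the claim follows. Otherwise let $z$ be the largest size in the run. Summing over the classes shows that
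$$1+A\le H_1+L_1z$$
throughout the run, where $L_1$ is a polynomial in $m/r$ that does not depend on $L$.

The reading of the largest step exceeds $kQ$, so $R>N$. Since $k\ge1$, some margin is negative at that moment, and so $N\ge(H_1+L_1z)^{-a}$. Therefore
$$(H_1+L_1z)^{-a}<m\,g(z)\le mz^{-a}/L .$$
We fix $L\ge m(L_1+1)^a$. Then $z<H_1$, and the run ends with $H\le(1+L_1)H_1$. This proves the claim.

*Conclusion.* Initially $H=Z$. Multiplying the growth factors and using (6),
$$X\le\ln Z+4m\ln(\mathrm{poly}\cdot\beta_TT)\le\mathrm{poly}+O\big(m\ln(1+X)\big).$$
Hence $X\le\mathrm{poly}$, and then $T\le\mathrm{poly}$ by (6). The step that takes $P$ to at most $1/2$ at most triples $H$. ∎

Once $P\le1/2<p(0)$, every margin is positive and stays so. The second stage turns this into a bound on the true error.

We use Theorem 2 of Schapire, Freund, Bartlett and Lee [14], in the following form. Let the base class have VC dimension at most $d$, where $1\le d\le m$. With probability at least $1-\delta$ over the sample $S$, every convex combination $f$ of base hypotheses and every $\theta\in(0,1]$ satisfy
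$$\mathbf P_D[yf(x)\le0]\le\mathbf P_S[yf(x)\le\theta]+O\left(\sqrt{\frac{d\ln^2(2m)/\theta^2+\ln(1/\delta)}m}\right).\tag{7}$$

**Theorem 4** *Assume the conditions of Theorem 3 and a weak learner of dimension $d$, where $1\le d\le m$. Let $\kappa=\frac{a(a-1)}{2(a+1)^2}$. There is a $T_2\le\mathrm{poly}(m,1/r)$ such that, with probability at least $1-\delta$, the output after any $T\ge T_2$ iterations has error*
$$O\left(\frac{\sqrt d\,\ln(2m)}{r^2\,m^{\kappa}}+\sqrt{\frac{\ln(1/\delta)}m}\right).$$

**Proof:** If the algorithm stops with a consistent base hypothesis, apply (7) with $\theta=1/2$. Otherwise consider $t\ge T_1$, and define $M_t\ge1$ by $g(M_t)=P_t/m$.

*$M_t$ grows geometrically.* Put $\lambda=m^{1/(a+1)}$. By (2), the points with $\langle u_i\rangle\le\lambda\ell$ contribute at most $\lambda\ell W$ to $P$. By (1), the others contribute at most $m\lambda^{-a}g(\ell)\le\lambda\ell W$. So Lemma 1 shows that each step removes at least a fraction $cr^2/(2\lambda)$ of $P$. By (1),
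$$M_{t+1}\ge e^\eta M_t,\qquad\text{where }\eta=\frac{cr^2}{2(a+1)\lambda}.$$

*The steps are at most $2M_t$.* Let $t>T_1$ and $z=1+\alpha_t$. After the step, the points where $h_t$ is right have $\langle u\rangle\ge z$. They weigh at most $ma\,g(z)/z$. The step is downhill, so the points where $h_t$ errs weigh no more than this.

Since $p(u)\le\langle u\rangle w(u)/a$ for $u\ge0$, the points with $\langle u\rangle<z$ contribute at most $m\,g(z)$ to $P_t$. So do the remaining points. Thus $g(M_t)\le2g(z)$, and (1) gives $z\le2M_t$.

*The normalized margins.* Summing the steps gives $A_T\le A_{T_1}+4M_T/\eta$. By Theorem 3, polynomially many iterations make $M_T\ge\max(A_{T_1},m)$. From then on, $A_T\le5M_T/\eta$.

Let $\xi=m^{-\kappa/a}$ and $\theta=\xi\eta/5$. We may assume $\xi\le1/2$, since otherwise $m$ is bounded and the theorem is trivial. A point with $u_i/A_T\le\theta$ has $\langle u_i\rangle\le2\xi M_T$. By (1) and (2), its potential is at least $\frac12(2\xi)^{-a}P_T/m$. The fraction of such points is therefore at most $2(2\xi)^a=O(m^{-\kappa})$.

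Finally, $\frac12-\frac1{a+1}=\kappa+\frac\kappa a$, so $1/(\theta\sqrt m)=O(r^{-2}m^{-\kappa})$. Apply (7) to $f=F_T/A_T$. ∎

The votes are large, but Lemma 1 gives $\ln(1+A_T)\le\mathrm{poly}(m,1/r)+T\ln3$. With the power-of-two steps of Section 3, all votes and margins have polynomially many bits.

## 6 Which Skews Boost

Together, the two preceding sections determine exactly how much skew a booster in this family can have.

**Corollary 2** *Gradient descent on a skewed sigmoid, with the line search or any other admissible steps, is a PAC booster on a sample if and only if the skew is polylogarithmic.*

**Proof:** Sufficiency is Theorem 4. For necessity, fix $r=1/3$, $d=6$ and $\delta=1/4$. Suppose that for every small $\epsilon$, error $\epsilon$ is guaranteed by some $m,T\le\epsilon^{-k}$.

A weak learner that errs only on $[0,x_1)$ leaves error at least $1/(4m)$ with probability at least $3/4$. Hence $m\ge1/(4\epsilon)$, and Theorems 1 and 2 apply when $\epsilon$ is small.

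Theorem 1 and the Observation give
$$\beta\big(3^{\epsilon^{-k}}Z\big)\ge\frac1{60\epsilon}.$$
So $\beta(z)=\Omega\big((\ln z)^{1/k}\big)$.

For $\epsilon<\mu/4$, Theorem 2 and the Observation give
$$\epsilon^{-k}\ge c'\,\beta\big(e^{1/(2\sqrt\epsilon)}\big)^{1/(a+2)}.$$
So $\beta(z)=O\big((\ln z)^{2k(a+2)}\big)$. ∎

**Corollary 3** *Let $p$ be the bounded potential with $p(\infty)=0$ and*
$$-p'(u)=\frac2{(1-u)^3}\quad(u\le0),\qquad -p'(u)=\frac2{(1+u)^3\,(1+\ln(1+u))}\quad(u\ge0).$$
*Gradient descent with the line search is a PAC booster on a sample. Run on the distribution, it can be held at constant error forever by a weak learner with edge $1/3$.*

**Proof:** Take $a=2$ and $\beta(z)=1+\ln z$ in Corollaries 1 and 2. ∎

**Corollary 4** *If all steps are at most 1, no skewed sigmoid gives a PAC booster on a sample. For small $\epsilon$, guaranteeing error $\epsilon$ with probability $3/4$ takes at least $e^{1/(2\sqrt\epsilon)}$ iterations, whatever the sample size.*

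**Proof:** As above, $m\ge1/(4\epsilon)$. Theorem 2 and the Observation then require $T\ge A_T\ge e^{\sqrt m}$. ∎

## 7 Conclusions

A fixed, bounded sigmoid can be a PAC booster. This does not contradict the negative theorem of Duffy and Helmbold, but it limits how far that theorem can be extended. With uncapped votes, their constant $\beta$ cannot be replaced by $(1+\ln(1+u))^c$ for any $c>0$. Within our family, it can be replaced by any skew that grows more slowly than all of these. The cap on the votes also matters: the same potentials boost without it and fail with it.

These boosters are not practical. Their worst-case iteration count grows at least linearly with the sample size, even for constant error, and we make no claim that they tolerate noise.

Several questions remain. We have not treated tails with $a\le1$, or a global line search that may jump over a rise in the potential. We also do not know whether large uphill steps could rescue these potentials on the distribution.
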